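\documentclass[12pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\Hb}{\overline{H}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\smallskip\noindent\textit{Step #1.}}
\title{Sharp limits of Mather's graph theorem\\ for nonsmooth Lagrangians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous superlinear Lagrangians on the torus $\td$, $d\geq 2$, with a given concave modulus of continuity $\omega$ in the position. For Lagrangians strictly convex in the velocity, the Mather set is always a graph if and only if $\omega(t)=O(t)$. For strongly convex ones, the criterion is $\int_0^1\sqrt{\omega(t)}\,dt/t<\infty$. When this integral diverges, we construct an arbitrarily small perturbation of an integrable Lagrangian whose unique Mather measure has an entire energy level as its support. At a residual set of points, the proximal aiming strategies then accumulate on all directions. For strongly convex Lagrangians that are $\alpha$-H\"older in the position, the graph is H\"older with exponent $\alpha/(2+2\alpha)$, and the proximal aiming strategies converge on the projected Mather set with the same exponent. An example shows that neither estimate can be improved.

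\smallskip\noindent\textbf{MSC:} 37J51, 49J52, 49N60, 35F21.
\end{abstract}

\section{Introduction}
This paper asks how rough a Lagrangian may be before the optimal velocity in a long-time variational problem ceases to be a continuous function of the position.

We begin with the setting. Given a Lagrangian $L$ on $\td\times\rd$, one minimizes the mean action
\[\frac1r\int_0^rL(x(t),\dot x(t))\,dt\]
for large $r$. The limit value is $-\Hb$, where $\Hb$ is the only constant for which the equation
\begin{equation}\label{eq:HJ}
H(x,-\nabla\varphi)=\Hb,\qquad H(x,p)\triangleq\max_{v\in\rd}\big[p\cdot v-L(x,v)\big],
\end{equation}
has a viscosity solution. The limit distributions of the pair $(x(t),\dot x(t))$ along minimizers are Mather measures, and the closed union of the supports of all Mather measures is the Mather set. For smooth Tonelli Lagrangians, Mather's graph theorem \cite{Mather,Mane} says that this set is the graph of a Lipschitz map $x\mapsto\vv(x)$. Thus the minimizing regime is described by one continuous feedback.

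Averboukh \cite{Averboukh} carried a part of this theory over to Lagrangians that are only continuous and superlinear. Applying the proximal aiming method \cite{CLS}, he obtained nearly optimal, generally discontinuous strategies $\vv_\varkappa$ that depend on a small parameter $\varkappa$, and he built a Mather measure from their motions. His paper recalls the continuous feedback of the smooth theory but gives no counterpart of it. This leaves two questions. Is the Mather set still the graph of a continuous feedback? Do the strategies $\vv_\varkappa$ converge to that feedback, and how fast? The example $L=(|v|^2-1)^2$ shows that some convexity is needed, so we assume that $L$ is strictly convex in $v$.

The closest earlier results are of two kinds. Fathi and Siconolfi \cite{FS} developed Aubry--Mather theory for continuous Hamiltonians. Under Lipschitz and strict convexity assumptions, they proved differentiability of critical subsolutions on the Aubry set. Weaker differentiability properties in the continuous case are given in \cite{DZ}. The second group of results concerns a single minimizer. Clarke and Vinter \cite{CV} proved regularity for Lipschitz Lagrangians. De Pauw, Lemenant and Millot \cite{DLM} proved it for weighted length under a Dini condition which, in Euclidean space, involves the square root of the modulus. Gratwick and Preiss \cite{GP} (see also \cite{Gratwick}) found a continuous Lagrangian with a minimizer that is nondifferentiable on a dense set. The qualitative sufficient conditions below are in line with these works. Our main contribution consists of three examples and the exact exponent.

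Let $d\geq2$, and let $\omega$ be a concave modulus of continuity with respect to $x$. The principal example applies whenever $\int_0^1\sqrt{\omega(t)}\,dt/t=\infty$, for instance when $\omega(t)=(\ln t)^{-2}$ near zero. It has the form
\[L(x,v)=\tfrac12|v-P|^2+W(x),\]
where $W$ has modulus $\omega$ and is arbitrarily small. Its Mather measure is unique, and the support of this measure is a whole $(2d-1)$-dimensional energy level. In particular, nearly optimal motions must use nearly every direction near every point. If the integral converges, the graph theorem holds for all strongly convex Lagrangians. The second example shows that, under strict convexity alone, no modulus weaker than the Lipschitz one suffices. The third concerns strongly convex Lagrangians with $\omega(t)=t^\alpha$. For them we prove that $\vv$ is H\"older with exponent $\alpha/(2+2\alpha)$ and that $\vv_\varkappa-\vv=O(\varkappa^{\alpha/(2+2\alpha)})$ on the projected Mather set, and the example attains both bounds. So, for Lipschitz strongly convex Lagrangians, Mather's exponent $1$ drops exactly to $1/4$.

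Section~\ref{sect:notation} fixes the terminology and collects facts about calibrated curves. The positive results are proved in Section~\ref{sect:upper}, and Section~\ref{sect:lower} shows that their exponent is optimal. The measure filling an energy level is constructed in Section~\ref{sect:level}. Section~\ref{sect:strict} treats the strictly convex case. The resulting criteria are stated in Section~\ref{sect:graph}.

\section{Definitions and notation}\label{sect:notation}
\subsection{Lagrangians and moduli}
We write $\rho$ for the distance on $\td=\rd/\mathbb Z^d$, $e_1,\ldots,e_d$ for the standard basis, and $\mathbb B_A$ for the closed ball $\{v\in\rd:|v|\leq A\}$. Covectors are identified with vectors. The letter $C$ denotes constants that may change from line to line.

Throughout, a \emph{Lagrangian} is a continuous function $L:\td\times\rd\to\mathbb R$ that is strictly convex in $v$ and satisfies $\min_xL(x,v)/|v|\to\infty$ as $|v|\to\infty$. No differentiability is assumed. We call $L$ \emph{strongly convex} if, for each $A$, there is $c>0$ such that $v\mapsto L(x,v)-c|v|^2$ is convex on $\mathbb B_A$ for all $x$.

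\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. A Lagrangian \emph{has modulus $\omega$} if, for each $A$, there is $C$ such that
\[|L(x,v)-L(y,v)|\leq C\omega(\rho(x,y))\quad\text{for all }x,y\in\td,\ v\in\mathbb B_A.\]
\end{definition}

By concavity, $\omega(t)/t$ is nonincreasing. Two conditions on $\omega$ will appear:
\begin{gather}
\sup_{t>0}\frac{\omega(t)}t<\infty,\label{cond:Lip}\\
\int_0^1\frac{\sqrt{\omega(t)}}t\,dt<\infty.\label{cond:Dini}
\end{gather}
For a function $W$ on $\td$, put
\[\|W\|_\omega\triangleq\sup|W|+\sup_{x\neq y}\frac{|W(x)-W(y)|}{\omega(\rho(x,y))}.\]
On $\rd$ the same notation refers to the Euclidean distance. A function supported in a ball of radius less than $1/4$ can be viewed as a function on $\td$ with the same norm.

\subsection{Mather measures and proximal aiming}
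A probability measure $\nu$ on $\td\times\rd$ is \emph{holonomic} if $\int|v|\,d\nu<\infty$ and $\int\nabla\phi(x)\cdot v\,d\nu=0$ for all $\phi\in C^1(\td)$. A \emph{Mather measure} minimizes the action $\int L\,d\nu$ among holonomic measures. The \emph{Mather set} $\MM$ is the closure of the union of the supports of all Mather measures, and $\MM_0$ is its projection to $\td$. We say that $\MM$ is a \emph{graph} if this projection is injective.

We use the following facts (see \cite[Sections 2, 4--6]{Averboukh}). Equation~\eqref{eq:HJ} has a viscosity solution $(\varphi,\Hb)$, the constant $\Hb$ is unique, and $\varphi$ is Lipschitz with some constant $K>0$. Mather measures exist and have action $-\Hb$. Every absolutely continuous curve satisfies
\begin{equation}\label{ineq:dom}
\varphi(x(t_2))+\int_{t_1}^{t_2}\big[L(x(t),\dot x(t))+\Hb\big]dt\geq\varphi(x(t_1)).
\end{equation}
Moreover, for given $t_1<t_2$ and $x(t_1)$, the infimum of the left-hand side equals the right-hand side.

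The proximal aiming strategy of \cite{Averboukh} is defined as follows. For $\varkappa>0$ and $x\in\td$, choose any
\[b_\varkappa[x]\in\operatorname*{Argmin}_{b\in\rd}\Big[\varphi(x+b)+\frac{|b|^2}{2\varkappa}\Big].\]
Put $y=x+b_\varkappa[x]$ and $p=-b_\varkappa[x]/\varkappa$. Then $\vv_\varkappa[x]$ is the minimizer of $v\mapsto p\cdot v+L(y,v)$. Comparing $b_\varkappa[x]$ with $0$ and with $b_\varkappa[x]+w$, we get
\begin{equation}\label{ineq:prox}
|b_\varkappa[x]|\leq2K\varkappa,\qquad\varphi(y+w)\geq\varphi(y)+p\cdot w-\frac{|w|^2}{2\varkappa}\quad\text{for all }w\in\rd.
\end{equation}
All our statements about $\vv_\varkappa$ hold for every viscosity solution and every choice of $b_\varkappa$.

\subsection{Calibrated curves}
A curve is \emph{calibrated} if it turns \eqref{ineq:dom} into an equality. Restrictions and concatenations of calibrated curves are calibrated. The \emph{mean velocity} of a curve on an interval is the average of $\dot x$ over that interval.

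\begin{proposition}\label{prop:calibrated}
Every point is the starting point of a calibrated curve on $[0,1]$. All calibrated curves are Lipschitz with a common constant $A\geq1$. A calibrated curve that starts at $x+b_\varkappa[x]$ has right derivative $\vv_\varkappa[x]$ at the initial time.
\end{proposition}
\begin{proof}
The infimum in \eqref{ineq:dom} is attained by the direct method, because $L$ is convex and superlinear in $v$ (see \cite[Chapter 3]{BGH}). Equality on all subintervals gives $L(x,\dot x)+\Hb\leq K|\dot x|$ a.e., so superlinearity bounds $|\dot x|$.

Let $y$ and $p$ be as in \eqref{ineq:prox}. Apply \eqref{ineq:dom} to the segment from $y-tv$ to $y$ traversed in time $t$, use \eqref{ineq:prox} with $w=-tv$, and let $t\downarrow0$. This gives
\[p\cdot v+L(y,v)+\Hb\geq0\quad\text{for all }v\in\rd.\]
Now let $w_t$ be the mean velocity on $[0,t]$ of a calibrated curve starting at $y$. By \eqref{ineq:prox} and Jensen's inequality,
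\[0\geq t\big[p\cdot w_t+L(y,w_t)+\Hb\big]-o(t).\]
Hence every limit point of $w_t$ minimizes $p\cdot v+L(y,v)$, and so equals $\vv_\varkappa[x]$.
\end{proof}

Let $\RR$ be the set of pairs $(x(0),\dot x(0))$, where $x(\cdot)$ is calibrated on $[-1,1]$ and differentiable at $0$.

We shall need the superposition principle \cite[Theorem 3.4]{AC}, transferred to $\td$ by a smooth embedding into a Euclidean space. Let $m$ be a probability on $\td$, and let $k$ be an $m$-integrable Borel vector field with $\int\nabla\phi\cdot k\,dm=0$ for all $\phi\in C^1(\td)$. The principle states that, on any bounded time interval, there is a random absolutely continuous solution of $\dot x=k(x)$ such that $x(t)$ has law $m$ for every $t$.

\begin{proposition}\label{prop:R}
The Mather set is contained in the closure of $\RR$.
\end{proposition}
\begin{proof}
Let $\mu$ be a Mather measure with first marginal $m$, and let $k(x)$ be the conditional mean of $v$ given $x$. The image of $m$ under $x\mapsto(x,k(x))$ is holonomic. By strict convexity and the minimality of $\mu$, it coincides with $\mu$. Take the random solution of $\dot x=k(x)$ on $[-2,2]$. Since $\int(L+\Hb)\,d\mu=0$, both sides of \eqref{ineq:dom} have the same expectation, so the solution is almost surely calibrated. If $t$ is independent of it and uniform on $[-1,1]$, then $(x(t),k(x(t)))$ has law $\mu$ and almost surely belongs to $\RR$.
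\end{proof}

\section{Continuous feedback and upper estimate}\label{sect:upper}
\begin{theorem}\label{th:upper}
Let $L$ have modulus $\omega$. Assume that either
\begin{itemize}
\item[(i)] $\omega$ satisfies \eqref{cond:Lip}, or
\item[(ii)] $\omega$ satisfies \eqref{cond:Dini} and $L$ is strongly convex.
\end{itemize}
Then $\MM$ is the graph of a continuous map $\vv:\MM_0\to\rd$, and $\vv_\varkappa\to\vv$ uniformly on $\MM_0$ as $\varkappa\downarrow0$. If $L$ is strongly convex and $\omega(t)=t^\alpha$ with $\alpha\in(0,1]$, then, for $x,y\in\MM_0$ and $\varkappa>0$,
\begin{equation}\label{ineq:holder}
|\vv(x)-\vv(y)|\leq C\rho(x,y)^\beta,\qquad|\vv_\varkappa[x]-\vv(x)|\leq C\varkappa^\beta,\qquad\beta\triangleq\frac\alpha{2+2\alpha}.
\end{equation}
\end{theorem}

We deduce this from a derivative-free form of the corner-cutting argument of \cite{Mather}. Put
\[D(v,w)\triangleq\min_{x\in\td}\Big[L(x,v)+L(x,w)-2L\Big(x,\frac{v+w}2\Big)\Big].\]

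\begin{lemma}\label{lm:exchange}
Let $L$ have modulus $\omega$, and let $0\leq\delta\leq s\leq T\leq1$ with $s>0$. Suppose that $x(\cdot)$ is calibrated on $[-T,0]$, $y(\cdot)$ is calibrated on $[0,T]$, and $\rho(x(0),y(0))\leq\delta$. Let $w_-$ and $w_+$ be their mean velocities on $I_-=[-T,-T+s]$ and $I_+=[T-s,T]$ respectively. Then
\[D(w_-,w_+)\leq C_1\frac{T\omega(s)+\delta}s,\]
where $C_1$ depends only on $L$, $\omega$ and $K$.
\end{lemma}
\begin{proof}
Lift the curves to $\rd$ so that $|x(0)-y(0)|\leq\delta$. Set $z(t)=x(t)$ for $t\leq0$ and $z(t)=y(t)+x(0)-y(0)$ for $t\geq0$. Since both pieces were calibrated before the shift,
\[\int_{-T}^T\big[L(z,\dot z)+\Hb\big]dt\leq\varphi(z(-T))-\varphi(z(T))+2K\delta+CT\omega(s).\]
Let $\tilde z$ start at $z(-T)$ and have velocity $(w_-+w_+)/2$ on $I_-\cup I_+$ and velocity $\dot z$ elsewhere. Then $\tilde z(T)=z(T)$ and $|\tilde z-z|\leq2As$. Applying \eqref{ineq:dom} to $\tilde z$, we obtain
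\[\int_{-T}^T\big[L(z,\dot z)-L(\tilde z,\dot{\tilde z})\big]dt\leq2K\delta+CT\omega(s).\]
The complement of $I_-\cup I_+$ contributes at least $-CT\omega(s)$ to this integral. On $I_-\cup I_+$, replacing the first argument of $L$ by $z(0)$ produces an error of at most $Cs\omega(T)\leq CT\omega(s)$. After this replacement, Jensen's inequality bounds the contribution of $I_-\cup I_+$ from below by $sD(w_-,w_+)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The function $D$ is continuous and is positive off the diagonal. Therefore
\[\sigma(r)\triangleq\max\{|v-w|:\ v,w\in\mathbb B_A,\ D(v,w)\leq r\}\]
tends to zero with $r$. In the strongly convex case, $\sigma(r)\leq C\sqrt r$.

\step1 Consider a calibrated curve on an interval of length $T\leq1$ that has a one-sided derivative at an endpoint. We show that this derivative differs from the mean velocity by at most $\Omega(T)$, where $\Omega$ does not depend on the curve and $\Omega(0+)=0$.

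In case (i), apply Lemma~\ref{lm:exchange} with $\delta=0$ to the two halves of a subinterval $[t_1,t_2]$, and let $s\downarrow0$. We get $D(\dot x(t_1),\dot x(t_2))\leq CT$ whenever the one-sided derivatives exist. Averaging over one of the two times gives the claim with $\Omega(T)=\sigma(CT)$.

In case (ii), the lemma shows that the mean velocities on the two halves of an interval of length $2s$ differ by at most $C\sqrt{\omega(s)}$. The mean velocity on the whole interval is their midpoint. Halving repeatedly towards the endpoint, we obtain the bound
\[C\sum_{n\geq1}\sqrt{\omega(2^{-n}T)}\leq\Omega(T)\triangleq\frac C{\ln2}\int_0^T\frac{\sqrt{\omega(t)}}t\,dt.\]

\step2 Let $(x,v)\in\RR$, and let $y(\cdot)$ be calibrated on $[0,1]$ with right derivative $w$ at zero. Suppose that $\rho(x,y(0))<\delta\leq T\leq1$. Step~1 and Lemma~\ref{lm:exchange} with $s=T$ give
\[|v-w|\leq2\Omega(T)+\sigma\big(C_1\omega(T)+C_1\delta/T\big).\]
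Let $\Theta(\delta)$ be the infimum of the right-hand side over $T\in[\delta,1]$, and let $\Theta(\delta)=2A$ for $\delta>1$. The choice $T=\sqrt\delta$ shows that $\Theta(0+)=0$. In the strongly convex H\"older case, the choice $T=\delta^{1/(1+\alpha)}$ gives $\Theta(\delta)\leq C\delta^\beta$.

\step3 By Proposition~\ref{prop:R}, the bound $|v-w|\leq\Theta(\delta)$ extends to all $(x,v)\in\MM$. Using that proposition once more, we get it for all $(x,v),(y,w)\in\MM$ with $\rho(x,y)<\delta$. Thus $\MM$ is the graph of a continuous map $\vv$. Finally, take a calibrated curve starting at $x+b_\varkappa[x]$. Proposition~\ref{prop:calibrated} and \eqref{ineq:prox} yield $|\vv_\varkappa[x]-\vv(x)|\leq\Theta(3K\varkappa)$.
\end{proof}

\section{Lower estimate}\label{sect:lower}
Both inequalities in \eqref{ineq:holder} are attained, up to constants, by a single Lagrangian.

\begin{theorem}\label{th:lower}
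Let $d\geq2$, $\alpha\in(0,1]$ and $\beta=\alpha/(2+2\alpha)$. There is a strongly convex Lagrangian with modulus $t^\alpha$ such that, for all sufficiently small $\varkappa>0$, some points $x,y\in\MM_0$ satisfy
\[\rho(x,y)=3\varkappa,\qquad\vv_\varkappa[x]=\vv(y),\qquad|\vv(x)-\vv(y)|\geq\varkappa^\beta.\]
\end{theorem}
\begin{proof}
We arrange two minimizing closed curves to separate like $t^{1+\alpha}$, while their speeds differ by a quantity of order $t^{\alpha/2}$.

\step1 Choose three $1$-periodic functions on $\mathbb R$:
\begin{itemize}
\item $f(t)=t^{1+\alpha}\zeta(t)^2$ for $t\in[0,1]$, where $\zeta$ is smooth, $0\leq\zeta\leq1$, $\zeta=1$ on $[0,1/8]$, and $\zeta=0$ on $[1/4,1]$;
\item a smooth $g\geq0$ that equals $1$ near zero and vanishes on $[1/8,7/8]$;
\item a smooth odd $\chi$ that is positive on $(0,1/2)$ and equals $t$ on $[-1/4,1/4]$.
\end{itemize}
Then $0\leq f\leq1/4$, $f'$ is $\alpha$-H\"older, and $gf'\geq0$. Hence $a\triangleq\sqrt{gf'}$ is $\alpha/2$-H\"older. Moreover,
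\begin{equation}\label{ineq:fprime}
(f')^2\leq C(a^2+f).
\end{equation}
Indeed, $f'=a^2$ near the integers, and away from them $f$ is the square of a smooth function. Define
\begin{gather*}
u_\pm(x)\triangleq(\pm g(x_1)-2)\chi(x_2),\qquad Q_\pm\triangleq\{x\in\td:\pm\chi(x_2)\geq0\},\\
k_+(x)\triangleq(1+a(x_1))(e_1+f'(x_1)e_2),\qquad k_-(x)\triangleq e_1-f'(x_1)e_2.
\end{gather*}
The function $u\triangleq\max\{u_+,u_-\}$ equals $u_\pm$ on $Q_\pm$. The closed curve $\Gamma_\pm\triangleq\{te_1\pm f(t)e_2:t\in\mathbb R\}$ lies in $Q_\pm$ and carries a periodic solution of $\dot x=k_\pm(x)$. Put $\Gamma=\Gamma_+\cup\Gamma_-$. Following the pattern of McShane's extension formula, set
\[L(x,v)\triangleq\dist(x,\Gamma)+\max_{j\in\{+,-\}}\ \max_{y\in Q_j}\Big[\nabla u_j(y)\cdot v+\lambda|v-k_j(y)|^2-\Lambda\rho(x,y)^\alpha\Big],\]
where $\lambda\in(0,1]$ and $\Lambda>0$ will be fixed below. The function $L-\lambda|v|^2$ is a maximum of affine functions of $v$ with bounded coefficients. Thus $L$ is a strongly convex Lagrangian with modulus $t^\alpha$. Taking $y=x$, we see that
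\begin{equation}\label{ineq:Lbelow}
L(x,v)\geq\dist(x,\Gamma)+\nabla u_j(x)\cdot v\quad\text{for }x\in Q_j.
\end{equation}

\step2 We choose $\lambda$ and $\Lambda$ so that
\begin{equation}\label{eq:Lon}
L(x,k_i(x))=\nabla u_i(x)\cdot k_i(x)\quad\text{for }x\in\Gamma_i,\ i\in\{+,-\}.
\end{equation}
By \eqref{ineq:Lbelow}, it suffices to show, for $x\in\Gamma_i$ and $y\in Q_j$, that
\[E\triangleq(\nabla u_j(y)-\nabla u_i(x))\cdot k_i(x)+\lambda|k_i(x)-k_j(y)|^2\leq\Lambda\rho(x,y)^\alpha.\]
Since $\nabla u_j$ is Lipschitz and $k_j$ is $\alpha/2$-H\"older,
\[E\leq\nabla(u_j-u_i)(x)\cdot k_i(x)+2\lambda|k_i(x)-k_j(x)|^2+C\rho(x,y)^\alpha.\]
This settles the case $i=j$. Let $i\neq j$. On $\Gamma_i$ we have $u_j-u_i=-2gf$, and $k_i$ is tangent to $\Gamma_i$ with first component in $[1,C]$. So the first term is at most $-2a^2+Cf$, with all functions evaluated at $x_1$. By \eqref{ineq:fprime}, the second term is at most $C\lambda(a^2+f)$. For small $\lambda$, it follows that $E\leq Cf(x_1)+C\rho(x,y)^\alpha$. Finally, $y\in Q_j$ implies $f(x_1)\leq\rho(x,y)\leq C\rho(x,y)^\alpha$. Hence \eqref{eq:Lon} holds for large $\Lambda$.

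\step3 Along an absolutely continuous curve, the derivatives of $u(x(t))$ and $u_j(x(t))$ agree for a.e.\ $t$ such that $x(t)\in Q_j$. Therefore \eqref{ineq:Lbelow} gives
\begin{equation}\label{ineq:verif}
\int_0^rL(x,\dot x)\,dt\geq u(x(r))-u(x(0))+\int_0^r\dist(x(t),\Gamma)\,dt.
\end{equation}
By \eqref{eq:Lon}, equality holds for the two periodic motions, so their action over a period is zero. Inequality \eqref{ineq:dom} then gives $\Hb\geq0$, while \eqref{ineq:verif} for long calibrated curves gives $\Hb\leq0$. Consequently, the occupation measures of the periodic motions are Mather measures. Thus $\Gamma\subset\MM_0$ and $\vv=k_\pm$ on $\Gamma_\pm$.

By \eqref{ineq:dom}, the function $\varphi+u$ is nondecreasing along both periodic motions. As $\Gamma_+$ and $\Gamma_-$ meet, it is constant on $\Gamma$, and we may assume that the constant is zero. In particular, these motions are calibrated. For a calibrated curve on $[0,\infty)$ with an arbitrary starting point, \eqref{ineq:verif} reads
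\[(\varphi+u)(x(0))\geq(\varphi+u)(x(r))+\int_0^r\dist(x(t),\Gamma)\,dt.\]
The integral stays bounded, so $x(r)$ approaches $\Gamma$ along a sequence of times. Hence $\varphi\geq-u$ on $\td$, with equality on $\Gamma$.

\step4 For small $\varkappa$, define $t$ by $t^{1+\alpha}=3\varkappa/2$. Put
\[x=te_1+\tfrac32\varkappa e_2\in\Gamma_+,\qquad y=x-3\varkappa e_2\in\Gamma_-.\]
Near the origin, $-u(z)=\min\{z_2,3z_2\}$. So, for $|b|\leq\max\{2K,3\}\varkappa$,
\[\varphi(x+b)+\frac{|b|^2}{2\varkappa}\geq\min_{m\in\{1,3\}}\Big[\frac{m(3-m)}2\varkappa+\frac{|b+m\varkappa e_2|^2}{2\varkappa}\Big].\]
The right-hand side is positive unless $b=-3\varkappa e_2$. For that vector both sides vanish, because $y\in\Gamma$. Thus $x+b_\varkappa[x]=y$, and Proposition~\ref{prop:calibrated} gives $\vv_\varkappa[x]=k_-(y)=\vv(y)$. Comparing first components, we obtain $|\vv(x)-\vv(y)|\geq a(t)\geq t^{\alpha/2}\geq\varkappa^\beta$.
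\end{proof}

\section{Mather measure filling an energy level}\label{sect:level}
\begin{theorem}\label{th:level}
Let $d\geq2$, and let the modulus $\omega$ violate \eqref{cond:Dini}. Let $P$ be a unit vector with rationally independent coordinates, and let $\varepsilon\in(0,1/4)$. There is a function $W$ on $\td$ with $\|W\|_\omega\leq\varepsilon$ such that the Lagrangian $L(x,v)=\frac12|v-P|^2+W(x)$ has the following properties.
\begin{itemize}
\item[(a)] The constant $\Hb$ is zero, the Mather measure is unique, and its support is the whole energy level
\[\mathcal E\triangleq\{(x,v)\in\td\times\rd:\ |v|^2=1+2W(x)\}.\]
\item[(b)] For each $x$ in a residual subset of $\td$, every $v$ with $(x,v)\in\mathcal E$ is a limit point of $\vv_\varkappa[x]$ as $\varkappa\downarrow0$.
\end{itemize}
\end{theorem}

The construction rests on two ideas. First, as in Nash's corrugations \cite{Nash}, a transversal change of size $\epsilon$ alters the length of a gradient only by $O(\epsilon^2)$. So a gradient can be turned through an angle of order $\sqrt{\omega(h)}$ at each scale $h$, and these angles have an infinite sum. Second, a mirror image of the perturbation cancels its effect on the global dynamics, as in Wilson's plug \cite{Wilson}. We prove three lemmas under the assumptions of the theorem.

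Call a function \emph{faceted} if its gradient is bounded, Lipschitz, and locally constant on an open dense set. Linear combinations of faceted functions are faceted.

\begin{lemma}\label{lm:cutoff}
There are $\gamma\in(0,1)$ and a faceted function $G$ on $\rd$ such that $G(X)=X_2$ for $|X|\leq\gamma$ and $G(X)=0$ for $|X|\geq1$.
\end{lemma}
\begin{proof}
Take a closed nowhere dense set $E\subset[0,1]$ of measure $|E|>0$, and put
\[\psi(s)\triangleq\frac1{|E|}\int_E\max\{s-\tau,0\}\,d\tau.\]
This function is faceted and is locally affine outside $E$. It vanishes for $s\leq0$, has slope $1$ for $s\geq1$, and satisfies $\psi(s)\geq\max\{s-1,0\}$. If $\phi$ is faceted, then so is $\psi\circ\phi$, because an affine function is either constant or an open map. Hence
\[S(X)\triangleq\sum_{i=1}^d\big[\psi(X_i-1)+\psi(-X_i-1)\big],\qquad G_0\triangleq\psi(2+X_2-2S)-\psi(2-2S)\]
are faceted. If $\max_i|X_i|\leq1$, then $S=0$ and $G_0=X_2$. Since $S\geq\max_i|X_i|-2$, we have $G_0=0$ when $\max_i|X_i|\geq6$. Take $\gamma=1/(6\sqrt d)$ and $G(X)=\gamma G_0(X/\gamma)$.
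\end{proof}

\begin{lemma}\label{lm:turn}
Let $q,q'\in\rd$ satisfy $|q|=|q'|>0$, and let $R,\eta>0$. There is a faceted function $\phi$ on $\rd$ that equals $q\cdot x$ for $|x|\geq R$, equals $q'\cdot x$ near the origin, and satisfies $\big\||\nabla\phi|^2-|q|^2\big\|_\omega\leq\eta$.
\end{lemma}
\begin{proof}
After a rotation and a multiplication of $\phi$ by a constant, we may assume that $q=e_1$ and $q'=e_1\cos\theta_*+e_2\sin\theta_*$ with $\theta_*\in[0,\pi]$. For $\lambda>0$ and integers $k\geq0$, put
\[M\triangleq16/\gamma^2,\qquad h_k\triangleq M^{-k},\qquad\epsilon_k\triangleq\lambda\sqrt{\omega(h_k)},\qquad\ell_k\triangleq h_k/\epsilon_k.\]
The sequence $\epsilon_k$ is nonincreasing and tends to zero. Since \eqref{cond:Dini} fails, $\sum_k\epsilon_k=\infty$. Concavity of $\omega$ gives $\ell_{k+1}\leq M^{-1/2}\ell_k$. Choose $k_0$ with $\epsilon_{k_0}\leq1$ and $\ell_{k_0}\leq R$. Then choose angles
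\[0=\theta_{k_0}\leq\ldots\leq\theta_{k_1}=\theta_*,\qquad\theta_{k+1}-\theta_k\leq\epsilon_k,\]
and put $q_k=e_1\cos\theta_k+e_2\sin\theta_k$.

Fix $k$ with $k_0\leq k<k_1$, and let $\tau=(\theta_{k+1}-\theta_k)/2$. Let $y_1,\ldots,y_d$ be the coordinates of $x$ in the basis obtained by rotating $e_1,e_2$ through the angle $\theta_k+\tau$. We call the $y_1$-axis the $k$th axis. With $\Psi(X)\triangleq2G(X)-X_2$, define
\[X^k(x)\triangleq\Big(\frac{y_1}{\ell_k},\frac{y_2}{h_k},\ldots,\frac{y_d}{h_k}\Big),\qquad\phi_k(x)\triangleq y_1\cos\tau+h_k\Psi(X^k(x))\sin\tau.\]
Then $\phi_k=q_k\cdot x$ where $|X^k|\geq1$, and $\phi_k=q_{k+1}\cdot x$ where $|X^k|\leq\gamma$. So $F_k\triangleq|\nabla\phi_k|^2-1$ vanishes outside the shell $\{\gamma<|X^k|<1\}$. Direct differentiation gives
\[F_k=\epsilon_k\,\partial_1\Psi\,\sin2\tau+\Big(\epsilon_k^2(\partial_1\Psi)^2+\sum_{i\geq2}(\partial_i\Psi)^2-1\Big)\sin^2\tau,\]
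where the derivatives are taken at $X^k(x)$. The map $X^k$ is $1/h_k$-Lipschitz, and $\nabla\Psi$ is bounded and Lipschitz. Therefore $|F_k|\leq C\epsilon_k^2$ and
\begin{equation}\label{ineq:Fk}
|F_k(x)-F_k(x')|\leq C\lambda^2\omega(h_k)\min\{1,|x-x'|/h_k\}\leq C\lambda^2\omega(|x-x'|),
\end{equation}
where $C$ depends only on $G$.

The shells are nested. Indeed, let $k+1<k_1$ and $|X^{k+1}(x)|\leq1$. Then $|x|\leq\ell_{k+1}$. The angle between the $k$th and $(k+1)$th axes is at most $\epsilon_k$, so $x$ lies within $h_{k+1}+\epsilon_k\ell_{k+1}$ of the $k$th axis. Consequently,
\[|X^k(x)|\leq\frac{\ell_{k+1}}{\ell_k}+\frac{h_{k+1}+\epsilon_k\ell_{k+1}}{h_k}\leq3M^{-1/2}<\gamma.\]

Now put
\[\phi(x)\triangleq q\cdot x+\sum_{k=k_0}^{k_1-1}\big(\phi_k(x)-q_k\cdot x\big).\]
This function is faceted and has the required form for $|x|\geq R$ and near the origin. By the nesting, $\nabla\phi=\nabla\phi_k$ on the $k$th shell, and outside the shells $\nabla\phi$ is one of the unit vectors $q_k$. Thus $|\nabla\phi|^2-1=\sum_kF_k$, with at most one nonzero term at each point. For any two points, at most two of the bounds \eqref{ineq:Fk} are needed. Hence $\big\||\nabla\phi|^2-1\big\|_\omega\leq C\lambda^2(1+\omega(1))$, and it remains to take $\lambda$ small.
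\end{proof}

For a faceted function $u$ on $\td$, put
\[\xi_u\triangleq P+\nabla u,\qquad W_u\triangleq\tfrac12(|\xi_u|^2-1).\]
Call $u$ \emph{admissible} if all orbits of the Lipschitz field $\xi_u$ are dense and its flow has exactly one invariant probability measure. The function $u=0$ is admissible by the choice of $P$.

\begin{lemma}\label{lm:plug}
Let $u$ be admissible, let $U\subset\td$ be open and nonempty, let $|e|=1$, and let $\eta>0$. There is an admissible $\tilde u$ such that $\|W_{\tilde u}-W_u\|_\omega\leq\eta$ and $\xi_{\tilde u}$ is a positive multiple of $e$ at some point of $U$.
\end{lemma}
\begin{proof}
Choose a ball in $U$ of radius less than $1/4$ on which $\xi_u$ equals a constant $q$. Since all orbits are dense, $q\neq0$. We may assume that $\eta\leq|q|^2/2$. Introduce orthonormal coordinates $(s,z)\in\mathbb R\times\mathbb R^{d-1}$ with origin at the center of the ball and the $s$-axis directed along $q$. Take $R$ so small that the cylinder $Z\triangleq\{|s|\leq2R,\ |z|\leq2R\}$ lies inside the ball.

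Apply Lemma~\ref{lm:turn} with $q'=|q|e$ and radius $R/2$. Let $w$ be the translate of $\phi(x)-q\cdot x$ centered at $(R,0)$, and put
\[\tilde u\triangleq u+w(s,z)-w(-s,z).\]
Then $\tilde u$ is faceted and $\xi_{\tilde u}(R,0)=|q|e$. On $Z$, the field $\xi_{\tilde u}$ is the gradient of
\[\Phi(s,z)\triangleq|q|s+w(s,z)-w(-s,z),\]
which is odd in $s$. So $W_{\tilde u}-W_u$ is half the sum of a translate of $|\nabla\phi|^2-|q|^2$ and its mirror image. This gives the norm bound.

It remains to check admissibility. Near $\partial Z$ we have $\xi_{\tilde u}=q$. Inside $Z$, the function $\Phi$ grows along orbits at rate $|\nabla\Phi|^2\geq|q|^2/2$. Hence each passage through $Z$ begins on the face $\Sigma\triangleq Z\cap\{s=-2R\}$, ends on the opposite face, and takes a bounded time. The reflection $s\mapsto-s$ combined with time reversal maps orbit segments in $Z$ to orbit segments. Each passage meets $\{s=0\}$ and is therefore symmetric, by uniqueness of solutions. So it ends with the same value of $z$ with which it began, as it does for $\xi_u$.

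By density of orbits and compactness, every orbit of $\xi_u$ meets $\Sigma$ within a uniformly bounded time in both directions. The two fields agree outside $Z$. Hence $\xi_{\tilde u}$ has the same property, and the two fields have the same first return map to $\Sigma$. Both flows are thus special flows over this map, with return times bounded above and away from zero. The finite invariant measures of such a flow correspond bijectively and linearly to those of the base map. So the invariant probability of $\xi_{\tilde u}$ is unique. Every orbit of the return map is dense in $\Sigma$, because the orbits of $\xi_u$ are dense. Thus the closure of each orbit of $\xi_{\tilde u}$ contains $\Sigma$ and, being invariant, equals $\td$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:level}]
We argue in four steps.

\step1 For an admissible $u$, consider the Lagrangian
\[L_u(x,v)\triangleq\tfrac12|v-P|^2+W_u(x)=\tfrac12|v-\xi_u(x)|^2+\nabla u(x)\cdot v.\]
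The action of a holonomic measure $\nu$ equals $\frac12\int|v-\xi_u|^2d\nu$. The holonomic measures on the graph of $\xi_u$ are exactly the lifts of invariant measures; for the less obvious inclusion, use the superposition principle and uniqueness of orbits. So $L_u$ has a unique Mather measure $\mu_u$. Its action is zero, and its support is the whole graph of $\xi_u$.

If $\sup|W-W_u|\leq\eta$, then any Mather measure $\nu$ of $\frac12|v-P|^2+W$ satisfies $\frac12\int|v-\xi_u|^2d\nu\leq2\eta$. For $\eta\leq1$, such measures have uniformly bounded second moments and hence form a tight family. As $\eta\to0$, their narrow limit points are holonomic and lie on the graph of $\xi_u$. Consequently, for each narrow neighborhood of $\mu_u$, there is $\eta>0$ such that all these measures belong to it.

\step2 Fix a countable base of nonempty open sets of $\td$ and a countable dense set of unit vectors. List all pairs consisting of such a set and such a vector as $(U_n,e^n)$, $n\geq1$, repeating each pair infinitely often. Define the open sets
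\[O_n\triangleq\big\{(x,v):\ x\in U_n,\ v\neq0,\ \big|v/|v|-e^n\big|<1/n\big\}.\]
Start with $u_0=0$ and $\eta_0=\varepsilon$. Given $u_{n-1}$ and $\eta_{n-1}$, obtain $u_n$ from Lemma~\ref{lm:plug} with the data $U_n$, $e^n$, $\eta_{n-1}/2$. Write $W_n=W_{u_n}$ and $\mu_n=\mu_{u_n}$. Then $\mu_n(O_n)>0$. By Step~1, we can choose $\eta_n\in(0,\eta_{n-1}/2]$ so that, whenever $\sup|W-W_n|\leq\eta_n$, every Mather measure $\nu$ of $\frac12|v-P|^2+W$ satisfies
\begin{equation}\label{ineq:stable}
\nu(O_n)>0,\qquad\pi(\nu,\mu_n)<1/n.
\end{equation}
Here $\pi$ is the Prokhorov metric; both conditions are open in the narrow topology.

The functions $W_n$ converge to a function $W$ with $\|W-W_n\|_\omega\leq\eta_n$ for all $n\geq0$. In particular, $\|W\|_\omega\leq\varepsilon$. The minimal action for $L=\frac12|v-P|^2+W$ is within $\eta_n$ of zero for every $n$, so $\Hb=0$. Every Mather measure of $L$ satisfies \eqref{ineq:stable} for all $n$. Hence it is unique and equals $\mu=\lim_n\mu_n$. Since $|v|^2=1+2W_n(x)$ on the support of $\mu_n$, the measure $\mu$ is concentrated on $\mathcal E$. Every nonempty relatively open subset of $\mathcal E$ contains some $O_n\cap\mathcal E$, and so has positive measure. This proves (a).

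\step3 We show that $\vv_\varkappa[x]\to v$ whenever $(x,v)\in\RR$. First, $\varphi$ is differentiable at $x$ (compare \cite[Section 4]{DZ}). Let $x(\cdot)$ be the corresponding calibrated curve. Fix $\theta>0$, and put $T=|z|/\theta$ for a small vector $z\neq0$. Apply \eqref{ineq:dom} to the curve $x(t)+(1-|t|/T)z$ on $[0,T]$ and on $[-T,0]$, and subtract the equalities for $x(\cdot)$. The potential contributes $O(T\omega(|z|))=o(|z|)$, and the mean velocities of $x(\cdot)$ on both intervals tend to $v$. We obtain
\[\big|\varphi(x+z)-\varphi(x)-(P-v)\cdot z\big|\leq\tfrac\theta2|z|+o(|z|).\]
As $\theta$ is arbitrary, $\nabla\varphi(x)=P-v$.

The bounded vectors $b_\varkappa[x]/\varkappa$ minimize the functions $w\mapsto[\varphi(x+\varkappa w)-\varphi(x)]/\varkappa+|w|^2/2$. These converge locally uniformly to $(P-v)\cdot w+|w|^2/2$. Therefore, uniformly over the choice of minimizers,
\[\vv_\varkappa[x]=P+b_\varkappa[x]/\varkappa\to v.\]

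\step4 Let $V_n$ be the set of $x\in\td$ for which there is $\varkappa\in(0,1/n)$ such that
\[\big|P+b/\varkappa-\sqrt{1+2W(x)}\,e^n\big|<1/n\]
for every possible value $b$ of $b_\varkappa[x]$. For fixed $\varkappa$, the set of these values is compact and depends upper semicontinuously on $x$. So $V_n$ is open. By (a) and Proposition~\ref{prop:R}, each point $(x,\sqrt{1+2W(x)}\,e^n)$ is a limit of points of $\RR$. Together with Step~3, this shows that $V_n$ is dense. Assertion (b) holds on the residual set $\bigcap_nV_n$.
\end{proof}

\begin{remark}
No other choice of strategies avoids this behavior. Take any curves on intervals $[0,r_n]$, $r_n\to\infty$, whose mean actions tend to zero. Their occupation measures have bounded second moments, and each limit point is holonomic with action at most zero. So these measures converge to $\mu$. Hence, for every open set meeting $\mathcal E$, the fraction of time that $(x,\dot x)$ spends in it has a positive lower limit. On the other hand, the proof of Proposition~\ref{prop:R} shows that $\mu$ is concentrated on the graph of a Borel map. This graph is dense in $\mathcal E$.
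\end{remark}

\section{Strictly convex Lagrangians}\label{sect:strict}
Without strong convexity, the graph property can fail even for $\omega(t)=t\ln(1/t)$ near zero.

\begin{theorem}\label{th:strict}
Let $d\geq2$, and let the modulus $\omega$ violate \eqref{cond:Lip}. There is a Lagrangian $L(x,v)=L_0(v)+W(x)$, with $L_0\in C^1(\rd)$ strictly convex and $\|W\|_\omega<\infty$, that has a Mather measure whose support is not a graph.
\end{theorem}

The kinetic term comes from the following lemma, which uses a category argument in the spirit of \cite{Klee}. In this section, $(t,y)$ are the coordinates in the plane.

\begin{lemma}\label{lm:generic}
Let $\omega$ violate \eqref{cond:Lip}. There is an even, strictly convex $g\in C^1(\mathbb R)$, with $g(0)=0$ and $g(2)\leq2$, such that for every $n\geq1$ some $u\in C_c^\infty((-1/n,1/n)^2)$ satisfies
\begin{equation}\label{ineq:gadget}
|\partial_yu|<2,\qquad\partial_yu(0,0)=1,\qquad\|\partial_tu+g(\partial_yu)\|_\omega<1/n.
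\end{equation}
\end{lemma}
\begin{proof}
Since $\omega(r)/r\to\infty$ as $r\downarrow0$, we have the following property:
\begin{itemize}
\item[$(*)$] functions that tend to zero uniformly and have a common Lipschitz constant tend to zero in $\|\cdot\|_\omega$.
\end{itemize}
Indeed, $\min\{\epsilon,r\}\leq\omega(r)\,\epsilon/\omega(\epsilon)$ for all $r,\epsilon>0$.

Let $\mathcal G$ be the compact space of even convex $1$-Lipschitz functions on $[-2,2]$ that vanish at zero, with the uniform metric. Let $\mathcal G_n$ consist of those $g$ for which a function $u$ as in the statement exists. For fixed $u$, property $(*)$ applies to $(g-\tilde g)(\partial_yu)$ as $\tilde g\to g$. So $\mathcal G_n$ is open.

We show that $\mathcal G_n$ contains every piecewise affine $g\in\mathcal G$, and hence is dense. Choose $0=s_0<\ldots<s_N=1$ so that $g$ is affine on each $[s_j,s_{j+1}]$. Put $l_j\triangleq s_jy-g(s_j)t$; then $l_0=0$, and each $l_j$ has zero residual $\partial_tl_j+g(\partial_yl_j)$. It suffices to modify $l_j$ smoothly in an arbitrarily small neighborhood of the origin so that it becomes $l_{j+1}$ near the origin, its $y$-derivative stays in $(-2,2)$, and its residual is arbitrarily small in $\|\cdot\|_\omega$. Then $N$ successive modifications give $u$, because their residuals add up.

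Let $c$ be the slope of $g$ on $[s_j,s_{j+1}]$, and put $\Delta=s_{j+1}-s_j$ and $z=y-ct$. Thus $l_{j+1}-l_j=\Delta z$. Take a smooth $\chi:\mathbb R\to[0,1]$ that has small support and equals $1$ near zero. Take a smooth $\psi$ with $\psi(z)=z$ near zero, $0\leq\psi'\leq1$, and $\psi'=0$ outside $[-1,1]$. For $\lambda>0$ so small that $\chi=1$ on $[-\lambda,\lambda]$, put
\[\psi_\lambda(z)\triangleq\lambda\psi(z/\lambda),\qquad u\triangleq l_j+\Delta\,\psi_\lambda(z)\chi(z)\chi(t).\]
Then $u=l_{j+1}$ near the origin, and
\[\partial_yu=s_j+\Delta\,\psi'(z/\lambda)\chi(t)+r_\lambda,\qquad r_\lambda\triangleq\Delta\,\psi_\lambda(z)\chi'(z)\chi(t).\]
In particular, $|\partial_yu|<2$ for small $\lambda$. The Lipschitz function $J(r)\triangleq g(s_j+r)-g(s_j)-cr$ vanishes on $[0,\Delta]$. For $|z|\leq\lambda$, we have $r_\lambda=0$ and $\partial_yu-s_j\in[0,\Delta]$. For $|z|\geq\lambda$, we have $\partial_yu-s_j=r_\lambda$. In both cases,
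\[\partial_tu+g(\partial_yu)=\Delta\,\psi_\lambda(z)\chi(z)\chi'(t)+J(r_\lambda).\]
The function $\psi_\lambda$ is $1$-Lipschitz and bounded by $\lambda$. By $(*)$, the residual tends to zero in $\|\cdot\|_\omega$ as $\lambda\to0$.

Finally, consider the elements of $\mathcal G$ that are affine on an interval of length $1/n$, or whose slope jumps by at least $1/n$ at a point of $[-2+1/n,2-1/n]$. They form a closed set. It is nowhere dense, because smooth strictly convex elements are dense: mollify, subtract the value at zero, and take a convex combination with $s^2/4$. By Baire's theorem, $\bigcap_n\mathcal G_n$ contains a strictly convex function that is differentiable on $(-2,2)$. Its derivative extends continuously to $[-2,2]$, and we continue the function to $\mathbb R$ by parabolas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strict}]
It suffices to treat $d=2$; in higher dimensions one adds $\frac12(v_3^2+\ldots+v_d^2)$. For $n\geq3$, take the function of Lemma~\ref{lm:generic} with index $2^{n+2}$, and let $w_n$ be its translate centered at $(1/4,2^{-n})$. Put
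\[u_n(t,y)\triangleq w_n(t,y)-w_n(-t,y),\qquad F_n\triangleq\partial_tu_n+g(\partial_yu_n).\]
These functions are supported in the disjoint strips $S_n\triangleq\{|y-2^{-n}|<2^{-n-2}\}$ of $\mathbb T^2$. Since $g$ is even, $F_n$ is even in $t$, and $\|F_n\|_\omega\leq2^{-n-1}$. Hence $F\triangleq\sum_{n\geq3}F_n$ satisfies $\|F\|_\omega\leq1/8$.

Let $m(s)=|s|$ for $|s|\geq1$ and $m(s)=(1+s^2)/2$ otherwise. Put
\[h(p)\triangleq\tfrac12\big(m(p_1)+g(p_2)\big)^2.\]
The function in parentheses is positive and convex, and it is not constant on any segment. So $h$ is strictly convex. It is also superlinear and of class $C^1$. Its Legendre transform $h^*$ has the same three properties \cite[Section 26]{Rock}. Define
\[L(x,v)\triangleq h^*(v)-4v_1+\tfrac12(4+F(x))^2.\]

On $S_n$, the first component of $4e_1+\nabla u_n$ is $4+F_n-g(\partial_yu_n)>1$. Thus $h(4e_1+\nabla u_n)=\frac12(4+F)^2$ there. Young's inequality gives $L(x,v)\geq\nabla u_n(x)\cdot v$ on $S_n$, with equality for
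\begin{equation}\label{eq:velocity}
v=\nabla h(4e_1+\nabla u_n)=(4+F_n)\big(1,g'(\partial_yu_n)\big).
\end{equation}
Since $h(4e_1)=8$, we also have $L\geq\frac12(4+F)^2-8\geq-4|F|$ everywhere. Consequently,
\[L(x,v)\geq\nabla(u_3+\ldots+u_N)(x)\cdot v-2^{-N}\quad\text{for all }N\geq3.\]
So every holonomic measure has nonnegative action.

By Peano's theorem, the equation $dy/dt=g'(\partial_yu_n(t,y))$ has a solution on $[0,1/2]$ with $y(1/4)=2^{-n}$. Its graph stays in $S_n$, because the right-hand side vanishes near $\partial S_n$. The right-hand side is odd in $t$ and vanishes near $t=0$ and $t=1/2$. Therefore the even periodic extension of the solution is again a solution. Traversing the resulting closed curve with the velocity \eqref{eq:velocity}, we obtain a periodic motion of zero action. Its occupation measure $\mu_n$ is a Mather measure.

This motion has velocity $(4,0)$ at $t=1/4-2^{-n-2}$ and velocity $(4+F_n)(1,g'(1))$ at $t=1/4$. Letting $n\to\infty$, we see that the support of the Mather measure $\sum_{n\geq3}2^{2-n}\mu_n$ contains both $(4,0)$ and $(4,4g'(1))$ over the point $(1/4,0)$. These velocities differ, since $g'(1)>0$.
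\end{proof}

\section{Graph theorem}\label{sect:graph}
The preceding results combine into the following criteria. Recall that all Lagrangians are continuous, superlinear and strictly convex in the velocity.

\begin{theorem}\label{th:main}
Let $d\geq2$, and let $\omega$ be a modulus.
\begin{itemize}
\item[(a)] The Mather set of every Lagrangian with modulus $\omega$ is a graph if and only if $\omega$ satisfies \eqref{cond:Lip}.
\item[(b)] The Mather set of every strongly convex Lagrangian with modulus $\omega$ is a graph if and only if $\omega$ satisfies \eqref{cond:Dini}. The same condition is necessary and sufficient for the proximal aiming strategies of every such Lagrangian to converge at all points of $\MM_0$ as $\varkappa\downarrow0$.
\item[(c)] In the class of strongly convex Lagrangians with modulus $t^\alpha$, $\alpha\in(0,1]$, the number $\alpha/(2+2\alpha)$ is the largest exponent for which either inequality in \eqref{ineq:holder} always holds.
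\end{itemize}
\end{theorem}
\begin{proof}
The positive assertions are contained in Theorem~\ref{th:upper}. The negative ones follow from Theorems~\ref{th:strict}, \ref{th:level} and \ref{th:lower} respectively.
\end{proof}

\begin{remark}
The near-optimality estimates and the existence of a Mather measure proved in \cite{Averboukh} hold for all three examples. Theorem~\ref{th:main} describes the moduli for which those results can always be supplemented by a continuous feedback whose graph is the Mather set.
\end{remark}

\end{document}
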